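# Differentially Private Set Representations in Optimal Space and Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\epsilon,\delta)$-differentially private (DP) representations of sets of size $k$ that answer membership queries with the error $1/(e^\epsilon+1)$ of randomized response. Patel, Persiano, Seo and Yeo gave one with a stated space of $1.05k\epsilon\log e$ bits and decoding time $O(\log(1/\delta))$. For every fixed $\epsilon>0$ and every $\delta=2^{-o(k)}$, we reduce the space to the optimal $(1+o(1))k\epsilon\tanh(\epsilon/2)\log e$ bits, with no loss in privacy or error. When $\delta=k^{-O(1)}$, encoding takes linear expected time and decoding takes constant time. For negligible $\delta=2^{-o(k)}$ and large universes, we also determine the second-order term of the optimal space, including its constant. Finally, we prove that our decoder reads an asymptotically optimal number of words.

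## 1 Introduction

Suppose a user holds a small subset $S$ of a huge universe $U$, such as a list of visited websites. The user wants to publish a short string from which anyone can estimate whether $u\in S$, while the presence of each element remains differentially private. Both false positives and false negatives are then unavoidable.

Randomized response [War65] on the indicator vector of $S$ has error $\alpha=1/(e^\epsilon+1)$, but its output has $|U|$ bits. Patel, Persiano, Seo and Yeo [PPSY24] obtained the same error in space independent of $|U|$. They also showed that no $(\epsilon,\delta)$-DP algorithm has error below $(1-\delta)\alpha$. Their encoder discards a random part of $S$, imposes one linear equation for each remaining element, and publishes a random solution.

That approach leaves a constant factor in space. Their lower bound is about $kD$ bits, where
$$D=(1-2\alpha)\log\frac{1-\alpha}{\alpha}=\epsilon\tanh(\epsilon/2)\log e .$$
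Their construction spends an element of a field of size $e^\epsilon+1$ on every equation. It also needs $e^\epsilon+1$ to be a prime power, and it assumes fully random hash functions. We close the gap in space and address both restrictions.

### 1.1 Our results

Throughout, $\epsilon>0$ is an arbitrary fixed constant, hidden constants may depend on it, and $k$ is sufficiently large. We write $\tau=1+\log(1/\delta)/\log k$. Our main theorem uses the hashing model and the error definition of [PPSY24].

**Theorem 1.1 (Optimal space with fast algorithms).** *For every $2^{-k}\le\delta\le1/2$, there is an $(\epsilon,\delta)$-DP representation of sets of size at most $k$ with error $1/(e^\epsilon+1)$ and space*
$$kD+O\!\left(\frac{k\log\log k}{\sqrt{\log k}}+k^{16/17}\log^{1/17}(1/\delta)\right).$$
*Encoding takes $O(k\tau)$ expected time. Decoding reads $O(\tau)$ words of the encoding and takes $O(\tau)$ expected time and $O(\tau^2)$ worst-case time.*

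The space is $kD+o(k)$ whenever $\log(1/\delta)=o(k)$. When $|U|/k\to\infty$, this error requires $kD-o(k)$ bits even without privacy [PPSY24, GL26]. The table compares leading terms in bits per element.

| | General $\epsilon$ | $\epsilon=\ln2$ | $\epsilon=\ln3$ | $\epsilon=\ln7$ |
|---|---|---|---|---|
| [PPSY24], as stated | $1.05\,\epsilon\log e$ | 1.05 | 1.66 | 2.95 |
| [PPSY24], counting field elements | $1.05\log(e^\epsilon+1)$ | 1.66 | 2.10 | 3.15 |
| [PPSY24], limit of their Appendix E | $(1-e^{-\epsilon})\log(e^\epsilon+1)$ | 0.79 | 1.33 | 2.57 |
| Theorem 1.1 and the lower bound | $D$ | **0.33** | **0.79** | **2.11** |

Our running times save a factor of $\log k$ through word-level parallelism, which could also be applied to the earlier construction. What is new is that optimal space costs no additional time.

If the error is only required query by query, fully random hashing can be dropped.

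**Theorem 1.2 (Explicit hash functions).** *Let $\delta=k^{-O(1)}$, and suppose that elements fit in a machine word of at most $\sqrt k$ bits. There is an $(\epsilon,\delta)$-DP representation with single-query error $1/(e^\epsilon+1)$ that always occupies $kD+o(k)$ bits, including all hash functions. Encoding takes $O(k)$ expected time and decoding takes $O(1)$ worst-case time.*

**Lower bounds.** The leading term $kD$ is needed with or without privacy. Our next result shows how the space depends on $\delta$.

**Theorem 1.3 (Space-privacy trade-off).** *Suppose $\omega(\log k)\le\log(1/\delta)\le o(k)$ and $|U|\ge1/\delta$. The minimum space of an $(\epsilon,\delta)$-DP representation with error $1/(e^\epsilon+1)$ is*
$$kD+(1+o(1))\,\frac{\epsilon\log e}{\cosh(\epsilon/2)}\sqrt{2k\ln(1/\delta)} .$$
*The lower bound needs only single-query error.*

The upper bound here uses an exponential-time encoder. The lower bound implies that, for $|U|\ge1/\delta$, space $kD+o(k)$ is possible only if $\log(1/\delta)=o(k)$. Theorem 1.1 therefore attains that space in the whole range where it is attainable.

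**Theorem 1.4 (Probe-privacy trade-off).** *Let $k\ge2$, $0\le\delta\le1/2$ and $\ell=\log\min\{|U|,1/\delta\}$. Every $(\epsilon,\delta)$-DP representation with single-query error $1/(e^\epsilon+1)$ uses $\ell-O(1)$ bits. If it consists of $M$ words of $\omega$ bits and its decoder makes at most $q$ adaptive probes, then $q(\omega+\log M)\ge\ell-O(1)$.*

Take words of $\Theta(\log k)$ bits and $|U|\ge1/\delta$. The $O(\tau)$ probes of Theorem 1.1 are then optimal, even among representations of size polynomial in $k$.

At $\delta=0$, Theorem 1.4 forces the space to grow with $|U|$. Hence the pure-DP statement [PPSY24, Theorem 1.2] cannot hold for unrestricted universes. Its proof identifies $U$ with the field, while its error analysis fixes the field size at $e^\epsilon+1$.

### 1.2 Related work

**Filters.** Noisy Bloom filters were studied in [AGK12], and the closest work to ours is [PPSY24]. From it we take the idea of publishing a uniform solution to a random selection of linear constraints. Band systems and their elimination algorithms are due to [DW19, DW21], with an analysis for negligible failure probability in [BPSY23]. Guo and Li [GL26] identify a KL divergence as the optimal rate of filters with two-sided error. Their matching construction is inefficient and has no privacy guarantee.

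**Compressing private mechanisms.** Selecting one of many shared random candidates is a standard way to compress a mechanism [SCBKT22, LCOL24]. Applied directly here, it searches exponentially many candidates, and its guarantees give up some privacy or accuracy. Efficient channel simulation from linear codes is known [ZL25]. Our problem also requires privacy of the message itself and local decoding over a huge universe.

Bang and Lee [BL26] study what a compressed randomized response reveals. They show that a tight pure privacy inequality makes the transcript rigid, and they bound table sizes by ranks of moment matrices. Our Lemma 4.1 is an $(\epsilon,\delta)$ analogue of their rigidity lemma. Our proof of Theorem 1.4 uses a similar rank argument (see also [Alo09]).

**Coding techniques.** Our codebook estimates are soft-covering arguments [Wyn75, Cuf16], whose second-order behavior was studied in [WH14]. Writing a nearly uniform distribution as a uniform part plus a rare correction is a technique from exact channel synthesis [KLE14, YT20]. The combination of a small inner code with an algebraic outer code follows Forney [For66].

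## 2 Preliminaries

**Notation.** Logarithms are base two unless written $\ln$. We put $n=|U|$, $\alpha=1/(e^\epsilon+1)$ and $S+u=S\cup\{u\}$. The first $j$ bits of $y$ are $y[1:j]$. A *density* on a finite set is a nonnegative function with average one. We identify it with the distribution that it defines.

**Differential privacy.** Inputs are sets of size at most $k$, and $S$ and $S+u$ are neighbors. Distributions $(P_S)$ are $(\epsilon,\delta)$-DP if $P_S(E)\le e^\epsilon P_{S'}(E)+\delta$ for all events $E$ and all neighbors $S,S'$, in either order.

**Differentially private set representations.** Public randomness $R$, which contains the hash functions, is drawn independently of $S$. The encoder uses $R$, $S$ and private coins to produce an encoding $x$. The decoder answers query $u$ with a bit $Y_u=Y_u(R,x)$. Any coins of the decoder can be included in $R$. Privacy refers to the law $P_S$ of the pair $(R,x)$.

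**Definition 2.1.** A representation has *error* $\alpha$ if, for all inputs $S$ and all $Q\subseteq U$,
$$\Pr[Y_u\ne\mathbf 1_{u\in S}\text{ for all }u\in Q]\le\alpha^{|Q|}.$$
It has *single-query error* $\alpha$ if this holds for $|Q|=1$. It uses *space* $s$ if, for every input, $x\in\{0,1\}^s$ except with probability at most $\delta$.

The exception matches [PPSY24], whose encoder outputs $S$ itself when it fails. Ours does the same, except in Theorem 1.2. Decoding costs refer to encodings in $\{0,1\}^s$.

**Computation.** We use a word RAM with words of at least $\log k$ bits. The leading bits of $\alpha$ are supplied as a parameter. Except in Theorem 1.2, hash functions are fully random, take no space, and cost one step per output word. All other tables that our decoder uses fit within the stated space.

## 3 Differentially private sets

We first give one condition that implies both privacy and accuracy. We then meet it with a fast encoder and with a slower one of smaller redundancy.

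### 3.1 Framework from weighted sampling

Let $0<\beta\le\alpha$ and $\Lambda=(1-\beta)/\beta$. Define
$$W_S(R,x)=\prod_{u\in S}\Lambda^{2Y_u(R,x)-1}.$$

**Lemma 3.1.** *Suppose the following hold.*

1. *For every fixed $x\in\{0,1\}^s$, the bits $Y_u(R,x)$, $u\in U$, are independent with mean $\beta$.*
2. *Given $R$ and $S$, the encoder outputs each $x\in\{0,1\}^s$ with probability at most $2^{-s}W_S(R,x)$. With the remaining probability it fails and outputs $S$.*
3. *For every $S$, the overall failure probability is at most $f$.*

*Then the representation has error $\beta$ and is $(\epsilon,\ \Lambda-e^\epsilon+(1+e^\epsilon)f)$-DP.*

The proof is in Appendix A.

### 3.2 Fast differentially private sets

We hash $S$ into small blocks. Each block stores an index into a codebook, at a cost of about $D$ bits per element. Sampling this index in proportion to its weight would divide the weight by a normalizing factor $Z$. That factor depends on $S$, so it would leak information.

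To cancel $Z$, we shift the codewords by linear functions of a short shared vector, and we give the shifts of the block density $Z$. Our codebook has $Z\ge1-\gamma$ for *every* shift. The shifts can therefore be left unconstrained with probability $1-\gamma$, and only a few blocks contribute equations. The same equations correct the low-order bits of $\alpha$, which is why every $\epsilon$ is allowed.

**Parameters.** Let $\lambda=\lceil\log(k/\delta)\rceil$, and let $\beta=0.\beta_1\ldots\beta_\lambda$ be $\alpha$ rounded down to $\lambda$ bits. We choose a small constant $c_0$, a large constant $c_1$, and then a larger constant $c_2$. Set
$$b=\max\left\{2,\left\lfloor\min\left\{\frac{c_0\log k}{\log\log k},\ (k/\lambda)^{1/8}\right\}\right\rfloor\right\},\qquad \gamma=b^{-3},\qquad r=\lceil\log(\Lambda b^4)\rceil,$$
$$N=\left\lceil\frac kb\left(1+5\sqrt{\frac{\ln b}{b}}\right)\right\rceil,\qquad m=\lceil c_2k/b\rceil,\qquad w=12\lambda .$$
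Note that $r=O(\log\log k)$ is less than $\lambda$, and that $b^8=O(k/\lambda)$.

For $y\in\{0,1\}^\lambda$, let $L(y)=\Lambda$ if $0.y<\beta$ and $L(y)=1/\Lambda$ otherwise. This is a density, and we split it as follows.

- For $r<j\le\lambda$, let $p_j=(\Lambda-\Lambda^{-1})\beta_j2^{-j}$. Let $F_j$ be the density that is uniform on strings beginning with $\beta_1\ldots\beta_{j-1}0$.
- Let $p_r=1-\sum_{j>r}p_j$. Let $F_r(y)=\Lambda/p_r$ if $y[1:r]$ is lexicographically smaller than $\beta_1\ldots\beta_r$, and $F_r(y)=1/(\Lambda p_r)$ otherwise.

Considering the first position at which $y$ differs from $\beta$ gives
$$L=\sum_{j=r}^{\lambda}p_jF_j.\tag{1}$$
Averaging (1) shows that $F_r$ is also a density. Each $F_j$ depends only on the first $j$ bits. For $j>r$ we have $p_j\le b^{-4}2^{r-j}$, so $p_r\ge1-b^{-4}$.

**Lemma 3.2 (Codebook).** *For some integer $t=bD+O(\sqrt{b\log b})$, a uniformly random table $C:[b^5]\times\{0,1\}^t\to\{0,1\}^r$ has the following property with probability at least $1/2$. For all $A\subseteq[b^5]$ with $|A|\le b$ and all shifts $\rho_a\in\{0,1\}^r$,*
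$$2^{-t}\sum_{i\in\{0,1\}^t}\ \prod_{a\in A}F_r(\rho_a\oplus C(a,i))\ge1-\gamma .$$

We draw tables until one has this property, and we include it in $R$. The hash functions give each $u\in U$ five independent uniform values:

- a block $\mathsf{blk}(u)\in[N]$;
- a label $\mathsf{lab}(u)\in[b^5]$;
- a position $\mathsf{pos}(u)\in[m]$;
- a band seed $g(u)\in\{0,1\}^{w+\lambda-1}$;
- a mask $h(u)\in\{0,1\}^\lambda$.

The *window* of $u$ consists of the $w$ columns starting at $\mathsf{pos}(u)$. For $j\in[\lambda]$, the vector $\mathsf{Row}(u,j)\in\mathbb F_2^{m+w-1}$ has bits $j,\ldots,j+w-1$ of $g(u)$ in this window and is zero elsewhere. Let $C_u(i)$ be $C(\mathsf{lab}(u),i)$ followed by $\lambda-r$ zeros.

**Decoding.** An encoding is $x=(\mathbf z,i_1,\ldots,i_N)$, with $\mathbf z\in\mathbb F_2^{m+w-1}$ and $i_B\in\{0,1\}^t$. Define $\rho_u,y_u\in\{0,1\}^\lambda$ by
$$\rho_u[j]=h(u)[j]\oplus\mathsf{Row}(u,j)\cdot\mathbf z,\qquad y_u=\rho_u\oplus C_u(i_{\mathsf{blk}(u)}).$$
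The decoder answers $1$ exactly when $0.y_u<\beta$.

**Encoding.** Let $S_B$ be the part of $S$ in block $B$. Given *depths* $d_u\in\{r,\ldots,\lambda\}$, put
$$Z_B(\rho)=2^{-t}\sum_i\prod_{u\in S_B}F_{d_u}(\rho_u\oplus C_u(i)).$$
This is a density on the prefixes $(\rho_u[1:d_u])_{u\in S_B}$.

> **Algorithm 1: $\mathsf{Encode}(S)$**
>
> 1. Independently *mark* each $u\in S$ with probability $b^{-4}$. A marked element receives depth $j>r$ with probability $b^4p_j$. All remaining elements receive depth $r$.
> 2. Call a block *regular* if it has at most $b$ elements, their labels are distinct, and none is marked. Independently declare each regular block *free* with probability $1-\gamma$. All other blocks, and their elements, are *pinned*. Fail if more than $c_1k/b^3$ elements are pinned.
> 3. For each pinned block, draw targets $\rho_u^*\in\{0,1\}^{d_u}$, $u\in S_B$, with joint density $\phi_B$. Here $\phi_B=(Z_B-1+\gamma)/\gamma$ if $B$ is regular, and $\phi_B=Z_B$ otherwise.
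> 4. Fail if the rows $\mathsf{Row}(u,j)$, for pinned $u$ and $j\le d_u$, are linearly dependent. Otherwise choose $\mathbf z$ uniformly subject to $\rho_u[1:d_u]=\rho_u^*$ for all pinned $u$.
> 5. For each block, choose $i_B=i$ with probability $2^{-t}\prod_{u\in S_B}F_{d_u}(\rho_u\oplus C_u(i))/Z_B(\rho)$. Output $(\mathbf z,i_1,\ldots,i_N)$.

Lemma 3.2 makes $\phi_B$ a density. The denominator in Step 5 is positive by that lemma for regular blocks, and by Step 3 for the others.

**Lemma 3.3.** *Algorithm 1 satisfies conditions 1 and 2 of Lemma 3.1.*

**Lemma 3.4.** *Algorithm 1 fails with probability at most $2^{1-\lambda}$. The encoder and decoder can be implemented within the time and probe bounds of Theorem 1.1.*

Lemmas 3.2 and 3.3 are proved in Appendix A, and Lemma 3.4 in Appendix B.

*Proof of Theorem 1.1.* We have $\Lambda-e^\epsilon=1/\beta-1/\alpha=O(2^{-\lambda})$. Lemma 3.1 gives error $\beta\le\alpha$ and additive privacy parameter $O(\delta/k)\le\delta$.

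The encoding has $Nt+m+w-1=kD+O(k\sqrt{(\log b)/b})$ bits. The decoder's tables and $\beta$ add $O(\sqrt k\log k+\lambda)$ bits (Appendix B). By the choice of $b$,
$$\sqrt{\frac{\log b}{b}}=O\!\left(\frac{\log\log k}{\sqrt{\log k}}+(\lambda/k)^{1/17}\right),$$
which gives the stated space. ∎

### 3.3 Other constructions

A single large codebook also fits Lemma 3.1, and it gives the upper bound in Theorem 1.3 (Appendix C). For Theorem 1.2, we run Algorithm 1 on many small groups that share one highly independent hash function. This is the splitting technique of [DR09], and Appendix D checks that it preserves privacy.

## 4 Lower bounds

At error $\alpha$, the privacy inequalities are almost equalities. As a result, the weights of Section 3.1 are forced on every algorithm. Let $L_u=e^{\epsilon(2Y_u-1)}$, and let $\|\cdot\|$ be the total absolute mass of a signed measure.

**Lemma 4.1.** *Consider an $(\epsilon,\delta)$-DP representation with single-query error $\alpha$.*

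1. *If $|S|<k$ and $u\notin S$, then $\|P_{S+u}-L_uP_S\|\le4\delta$.*
2. *If $|S|\le k-2$ and $u,v\notin S$ are distinct, then*
$$\mathbf E_R\big|\mathbf E_{P_S}[(L_u-1)(L_v-1)\mid R]\big|=O(\delta).$$

**Probe lower bounds.** By part 2, the functions $L_u-1$ are nearly orthogonal even after the hash functions are fixed. They must therefore span a space of large dimension. Short encodings and shallow decision trees both limit that dimension, which gives Theorem 1.4.

**Space lower bounds.** On a random input, the lemma forces the answers on members to behave like independent coins. With probability well above $\delta$, the encoding must then accept $\Omega(\sqrt{k\log(1/\delta)})$ more members than usual. Producing such encodings takes more bits, which gives Theorem 1.3. Appendix E contains the proofs.

## 5 Conclusions

Private sets can have the error of randomized response, first-order optimal space and fast algorithms at the same time. For negligible $\delta=2^{-o(k)}$ and large universes, the optimal redundancy is $\Theta(\sqrt{k\log(1/\delta)})$ bits.

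**Limitations.** Our results are asymptotic for fixed $\epsilon$, and we have not implemented them. The redundancy per element in Theorem 1.1 vanishes slowly, so [PPSY24] may remain preferable at practical sizes. We do not know whether constant-time decoding is compatible with the redundancy of Theorem 1.3. Our lower bounds concern space in the sense of Definition 2.1, and we do not claim them for expected length.

## A Proof of correctness and privacy

*Proof of Lemma 3.1.* Draw $R$ and an independent uniform $x\in\{0,1\}^s$. Let $\Gamma_S$ be this law multiplied by $W_S$. Since $\beta\Lambda+(1-\beta)/\Lambda=1$, condition 1 shows that $\Gamma_S$ is a probability measure. Under it the answers are independent, and each is wrong with probability $\beta$.

By condition 2, the part of $P_S$ on which the encoder succeeds is at most $\Gamma_S$. After a failure every answer is correct. Hence a nonempty $Q$ is answered entirely wrongly with probability at most $\beta^{|Q|}$.

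The successful part has mass at least $1-f$, so $|P_S(E)-\Gamma_S(E)|\le f$ for every event $E$. Neighbors satisfy $\Gamma_S\le\Lambda\Gamma_{S'}$. Therefore
$$P_S(E)\le\Lambda\Gamma_{S'}(E)+f\le e^\epsilon\big(P_{S'}(E)+f\big)+(\Lambda-e^\epsilon)+f.\qquad∎$$

*Proof of Lemma 3.2.* Let $v$ have density $F_r$. Then $F_r(v)$ takes its larger value with probability $\Lambda(\beta-O(2^{-r}))/p_r=1-\alpha+O(b^{-4})$. Thus $\log F_r(v)$ has mean $D+O(b^{-4})$ and lies in an interval of length $2\log\Lambda=O(1)$.

By Hoeffding's inequality, there is a $K$ with $\log K=bD+O(\sqrt{b\log b})$ such that a product of at most $b$ independent copies of $F_r(v)$ exceeds $K$ with probability at most $\gamma/2$.

Fix $A$ and the shifts. The terms $V_i=\prod_aF_r(\rho_a\oplus C(a,i))$ are independent and have mean one. By a change of measure, $\mathbf E[V_i\mathbf 1_{V_i>K}]$ is the probability just bounded. So the variables $V_i\mathbf 1_{V_i\le K}$ lie in $[0,K]$ and have mean at least $1-\gamma/2$. By the multiplicative Chernoff bound, their average is below $1-\gamma$ with probability at most $\exp(-\gamma^22^t/(16K))$.

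There are $2^{O(b\log b)}$ choices of $A$ and the shifts. A union bound therefore succeeds with $t=\log K+O(\log b)$. ∎

*Proof of Lemma 3.3.* For fixed $x$, the masks make the strings $y_u$ independent and uniform. This gives condition 1.

For condition 2, fix $R$, the marks and the depths. First also fix the set of free blocks. These choices determine whether the encoder fails. Suppose that it does not, and that there are $d$ equations.

A given $\mathbf z$ is compatible with exactly one choice of targets. That choice has probability $2^{-d}\prod_{B\text{ pinned}}\phi_B(\rho)$, where $\rho$ is computed from $\mathbf z$. The system then has $2^{m+w-1-d}$ solutions. So, whether or not the encoder fails, it produces $\mathbf z$ with probability at most
$$2^{-(m+w-1)}\prod_{B\text{ pinned}}\phi_B(\rho).$$

Now average this bound over the independent choices in Step 2. A regular block contributes $(1-\gamma)+\gamma\phi_B=Z_B$. Every other block contributes $Z_B$ as well. The bound becomes $2^{-(m+w-1)}\prod_BZ_B(\rho)$.

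Given $\mathbf z$, Step 5 does not depend on which blocks were free, and its denominators cancel this product. With $s=Nt+m+w-1$, the probability of $x$ is thus at most
$$2^{-s}\prod_{u\in S}F_{d_u}(y_u).$$
Finally, the depths are independent, with $\Pr[d_u=j]=p_j$. By (1), averaging over marks and depths gives $2^{-s}\prod_{u\in S}L(y_u)=2^{-s}W_S(R,x)$. ∎

## B Proof of efficiency

This appendix proves Lemma 3.4.

**Few elements are pinned.** Fix $u\in S$ and let $\xi=5\sqrt{(\ln b)/b}$. The number of other elements in its block is binomial with mean at most $b/(1+\xi)$. If $\xi\le1$, it reaches $b$ with probability at most $e^{-\xi^2b/6}\le b^{-3}$. For the finitely many other values of $b$, the bound $O(b^{-3})$ is trivial.

A block of size at most $b$ has a repeated label with probability at most $b^2/b^5$, and a mark with probability at most $b/b^4$. A regular block is pinned with probability $b^{-3}$. The expected number of pinned elements is therefore $O(k/b^3)$.

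This number is a function of $O(k)$ independent variables: a triple (block, label, mark) for each element, and a coin for each block. Inserting or deleting an element changes its block's contribution by at most $b+1$. So changing one variable changes the total by at most $3b$.

For large $c_1$, McDiarmid's inequality bounds the failure probability in Step 2 by $\exp(-\Omega(c_1^2k/b^8))$. This is at most $2^{-\lambda}$ because $b^8=O(k/\lambda)$.

**The rows are independent.** Condition on blocks, labels, marks and coins for which Step 2 succeeds. The depths, positions and band seeds remain independent. For every element,
$$\mathbf E\,2^{d_u/2}\le2^{r/2}+\sum_{j>r}2^{r-j}2^{j/2}=O(b^2).$$
For an interval $I$ of columns, let $n_I$ count the rows of Step 4 whose windows start in $I$. For large $c_2$,
$$\mathbf E\,2^{n_I/2}\le\big(1+O(b^2)|I|/m\big)^{c_1k/b^3}\le2^{|I|/4}.$$

Let $X_I$ count the sets of these $n_I$ rows whose windows cover $I$ and whose sum vanishes on $I$.

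A nonempty sum of rows of one element is uniform on its window. Indeed, if $j$ is the largest row index used, then the $i$-th entry of the window is $g(u)[j+i-1]$ plus earlier bits of $g(u)$. Different elements have independent seeds. So a sum of rows whose windows cover $I$ is uniform on $I$.

Given depths and positions, $X_I$ therefore has mean at most $2^{n_I-|I|}$. Jensen's inequality gives
$$\mathbf E\sqrt{X_I}\le2^{-|I|/4}.\tag{2}$$

Suppose a nonempty set of rows sums to zero. Take a maximal interval $I$ in the union of its windows. Then $|I|\ge w$ and $X_I\ge1$. By (2), this happens with probability $O((m+w)2^{-w/4})=O(k2^{-3\lambda})\le2^{-\lambda}$. Together with Step 2, the failure probability is at most $2^{1-\lambda}$.

**Solving the system.** Insert the rows one at a time. While the leading one of the new row is the pivot of a stored row, add that stored row to it. Stop and fail if a row becomes zero. Every row stays supported on $w$ columns starting at its leading one, so an addition costs $O(\tau)$.

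Suppose the rows are independent. Each addition advances a leading one. The total number of additions is thus at most $\sum_c\nu_c$, where $\nu_c$ counts the rows whose window starts at or before column $c$ and whose final pivot is after $c$.

The number of pivots in $[1,c]$ is the rank of the first $c$ columns. Hence, among the rows starting in $[1,c]$, exactly $2^{\nu_c}-1$ nonempty sets have a sum that vanishes on $[1,c]$.

Take such a set, and let $c'$ be its first starting position. Its windows cover $[c',c]$, since otherwise the rows before an uncovered column would sum to zero. Therefore $2^{\nu_c}-1\le\sum_{c'\le c}X_{[c',c]}$. Since $\nu\le2\sqrt{2^\nu-1}$ for integers $\nu\ge0$, inequality (2) gives
$$\mathbf E[\nu_c\mathbf 1_{\text{independent}}]\le2\sum_{j\ge1}2^{-j/4}=O(1).$$
Independent systems thus contribute $O(m+w)=O(k)$ additions in expectation.

A dependent system is detected after at most $m+w$ rows and $O(k^2)$ additions. It occurs with probability at most $1/k$, so it also contributes $O(k)$. Back-substitution with random free variables takes $O(k\tau)$ time.

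**Evaluating the shifts.** Let $\kappa=\lfloor(\log k)/6\rfloor$, which is at least $r$. On the window of $u$, its rows form a $\lambda\times w$ Hankel matrix. A $\kappa\times\kappa$ tile of that matrix is determined by $2\kappa-1$ consecutive bits of $g(u)$. A table with at most $\sqrt k$ entries therefore multiplies any tile by any vector. With it, $\kappa$ consecutive bits of $\rho_u$ cost $O(\tau)$ time.

**Sampling.** For a regular block, the labels, the $r$-bit shifts and an index take $O(b\log b)$ bits in total. For small $c_0$ there are at most $\sqrt k$ such descriptions. We verify the codebook and tabulate the distributions of Steps 3 and 5 for all of them. The probabilities are rationals of $O(b\lambda)$ bits. With fast integer arithmetic this takes $\sqrt k\,\lambda\log^{O(1)}k=O(k\tau)$ time.

The alias method then draws each sample exactly in $O(1)$ expected time. Its coins compare random bits with a rational threshold. We precompute $\lceil3\log k\rceil$ bits of each threshold and compute more only after a tie.

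For a marked element, toss a coin of bias $b^4(\Lambda-\Lambda^{-1})2^{-r}\le1$, and draw $j>r$ with probability $2^{r-j}$. Use depth $j$ if the coin succeeds, $j\le\lambda$ and $\beta_j=1$. Otherwise use depth $r$.

For a block that is not regular, we perform Steps 3 and 5 together. Draw $i_B$ uniformly, draw independent $v_u$ with density $F_{d_u}$, and set $\rho_u^*=(v_u\oplus C_u(i_B))[1:d_u]$. The targets have density $Z_B$, and the law of $i_B$ given the targets is the one in Step 5. This costs $O(\tau)$ per element. The total expected encoding time is $O(k\tau)$.

**Decoding.** The decoder reads one index and one window, which is $O(\tau)$ words. It computes $y_u$ in chunks of $\kappa$ bits and stops at the first disagreement with $\beta$. There are $O(\tau)$ chunks, so the worst-case time is $O(\tau^2)$.

Under the measure $\Gamma_S$ of Appendix A, the string $y_u$ has density $L$ or $1$, and both are at most $\Lambda$. A successful encoding therefore agrees with $\beta$ on the first $j$ full chunks with probability $O(2^{-j\kappa})$. The expected time is $O(\tau)$.

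The decoder needs only $\beta$, the multiplication table and $C$. The codebook has $b^52^tr=k^{o(1)}$ bits. ∎

## C Second-order optimal space

We prove the upper bound in Theorem 1.3. Take $\beta=\alpha$, and let the bits $Y_u(R,x)$ be independent with mean $\alpha$ over all pairs $(u,x)$.

Put $Z=2^{-s}\sum_xW_S(R,x)$. The encoder outputs $x$ with probability $2^{-s}W_S(R,x)/\max\{1,Z\}$ and otherwise fails. Conditions 1 and 2 of Lemma 3.1 hold, and the failure probability is $\mathbf E(1-Z)_+$.

Set $\xi=\ln(2(1+e^\epsilon)/\delta)$, and define $K$ and $s$ by
$$\ln K=\epsilon(1-2\alpha)k+2\epsilon\left(\sqrt{2\alpha(1-\alpha)k\xi}+\xi\right),\qquad s=\lceil\log(Ke^{2\xi})\rceil .$$
Under $\Gamma_S$, the variable $\ln W_S$ is distributed as $\epsilon(2\,\mathrm{Bin}(|S|,1-\alpha)-|S|)$. Bernstein's inequality gives $\Gamma_S(W_S>K)\le e^{-\xi}$.

Let $Z'\le Z$ be the average of $W_S\mathbf 1_{W_S\le K}$ over $x$. Then $\mathbf EZ'\ge1-e^{-\xi}$. Its terms are independent, so $\operatorname{Var}Z'\le K2^{-s}\le e^{-2\xi}$. The failure probability is therefore at most $2e^{-\xi}=\delta/(1+e^\epsilon)$.

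Lemma 3.1 now gives $(\epsilon,\delta)$-DP and error $\alpha$. Since $2\sqrt{\alpha(1-\alpha)}=1/\cosh(\epsilon/2)$ and $\xi=o(k)$, the value of $s$ is as claimed. ∎

## D Explicit hash functions

We prove Theorem 1.2. Let $\eta=\delta/k^2$. We use the following consequence of [Tho13, Theorem 1(a) and Lemma 2], taking a constant number of characters.

> For a domain of size $k^{O(1)}$ and $\eta=k^{-O(1)}$, there are a constant $\theta\in(0,1)$ and a random function $G$ with outputs of any prescribed length $O(\log k)$ that has these properties. It is built in $O(\sqrt k)$ time, stored in $O(\sqrt k\log k)$ bits, and evaluated in constant time. Conditioned on an event of probability at least $1-\eta/2$, it is $k^\theta$-wise independent.

**Construction.** First map $U$ to a domain of size $k^{O(1)}$ with a universal hash function $\varphi$ of collision probability at most $\eta$.

Next, split this domain into $J$ groups with an $O(1)$-wise independent function, where $J$ is a power of two and $k^\theta/8\le k/J\le k^\theta/4$. Let $k'=\lceil k/J+(k/J)^{2/3}\rceil$. By a moment bound of sufficiently high constant order, a given group receives more than $k'$ elements of $\varphi(S)$ with probability at most $\eta$.

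Derive the five hash values of Section 3.2 from one shared $G$, reducing sufficiently long pieces of its output modulo the ranges. On any $k'+1$ elements, these values are within statistical distance $\eta$ of fully random ones.

Define $\epsilon'$ by $1/(e^{\epsilon'}+1)=\alpha-2k\eta$. Encode each group by Theorem 1.1 with capacity $k'$ and parameters $(\epsilon',\eta)$. The constants in that proof are uniform for $\epsilon'$ near $\epsilon$. If a group overflows or its encoder fails, store the all-zero string for it.

**Cost.** Since $Jk'=(1+o(1))k$ and $\eta=(k')^{-O(1)}$, the space is $kD+o(k)$ and decoding takes constant time. For any fixed hash values, a group takes $O(k'^2)$ expected time. Its overall expected time is therefore $O(k'+\eta k'^2)=O(k')$.

**Error.** A nonmember collides with a member under $\varphi$ with probability at most $k\eta$. Overflow, failure and imperfect hashing each add at most $\eta$. Every query thus errs with probability at most $\alpha-2k\eta+k\eta+3\eta\le\alpha$.

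**Privacy.** Fix $\varphi$ and the splitting function. Neighboring inputs differ in at most one group, where they are $T$ and $T+v$. Except with probability $O(\eta)$, we have $|T+v|\le k'$.

Consider the hash values on $T+v$, together with that group's codebook and string. Under either input, this triple is within distance $\eta$ of its version with fully random hashing, which is $(\epsilon',\eta)$-DP.

The entire output is obtained from the triple by the same post-processing under both inputs: sample $G$ conditioned on those hash values, and then encode the other groups. Hence the algorithm is $(\epsilon',O(\eta))$-DP. Since $e^{\epsilon'}-e^\epsilon=O(\delta/k)$, it is $(\epsilon,\delta)$-DP. ∎

## E Proof of lower bounds

Write $f_u=L_u-1=(e^\epsilon-e^{-\epsilon})(Y_u-\alpha)$.

*Proof of Lemma 4.1.* Let $\mu_1$ be the restriction of $e^\epsilon P_S-P_{S+u}$ to $\{Y_u=1\}$. Let $\mu_0$ be the restriction of $e^\epsilon P_{S+u}-P_S$ to $\{Y_u=0\}$.

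By privacy, each has a negative part of mass at most $\delta$. By accuracy, each has total signed mass at most $e^\epsilon\alpha-(1-\alpha)=0$. So each has norm at most $2\delta$. Part 1 follows from
$$P_{S+u}-L_uP_S=-\mu_1+e^{-\epsilon}\mu_0.$$

By part 1 and the bound $L_v\le e^\epsilon$, the measure $f_uf_vP_S$ is within $O(\delta)$ in norm of
$$P_{S+u+v}-P_{S+u}-P_{S+v}+P_S.$$
The $R$-marginal of this last measure is zero, because $R$ has the same law on every input. The $R$-marginal of $f_uf_vP_S$ thus has norm $O(\delta)$, which is part 2. ∎

*Proof of Theorem 1.4.* For each $R$, define the $n\times n$ Gram matrix
$$\mathbf G[u][v]=\mathbf E_{P_\emptyset}\big[f_uf_v\mathbf 1_{x\in\{0,1\}^s}\mid R\big].$$
Since $|f_u|\ge1-e^{-\epsilon}$ and $\delta\le1/2$, we have $\mathbf E\operatorname{tr}\mathbf G=\Omega(n)$. All entries are $O(1)$. By Lemma 4.1, the off-diagonal entries have expected absolute value $O(\delta)$, since the indicator changes this by only $O(\delta)$. Thus $\mathbf E\|\mathbf G\|_F^2=O(n+n^2\delta)$.

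Suppose the rank is always at most $d$. Cauchy–Schwarz on the eigenvalues gives $(\operatorname{tr}\mathbf G)^2\le d\|\mathbf G\|_F^2$. Taking expectations yields $d=\Omega(\min\{n,1/\delta\})$.

We may take $d=2^s$, which proves the first claim. If the decoder makes $q$ probes, then each $f_u$ is a linear combination of indicators of paths in a decision tree. A path is specified by $q$ pairs of an address and a word. So we may also take $d=(M2^\omega)^q$. ∎

*Proof of the lower bound in Theorem 1.3.* Note that $n\ge1/\delta\ge k^2$.

**The accepted fraction is close to $\alpha$.** For $|T|\le k-2$, let $a_T$ be the fraction of $U\setminus T$ that is answered $1$. Expanding the square and applying Lemma 4.1(2) gives $\mathbf E_{P_T}(a_T-\alpha)^2=O(\delta+1/n)=O(\delta)$. Therefore
$$P_T(|a_T-\alpha|>1/k)=O(k^2\delta).\tag{3}$$

**Answers on members dominate independent coins.** Let $k_0=k-2$. Draw distinct uniform elements $u_1,\ldots,u_{k_0}$ independently of $R$, and encode their set $S$. Write $A_i=Y_{u_i}$. Define
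$$\psi(a)=(1-p)e^\epsilon a-pe^{-\epsilon}(1-a),$$
where $p$ is chosen so that $\psi(\alpha-1/k)=0$. Then $p=1-\alpha-O(1/k)$. On $[0,1]$, the function $\psi$ is increasing and at least $-1$.

Fix $i$ and an event $E$ determined by $A_1,\ldots,A_{i-1}$. Let $\mathbf E'$ refer to the experiment that encodes $T=S\setminus\{u_i\}$ instead. In that experiment $u_i$ is uniform in $U\setminus T$, given $R$, $x$ and the other elements. Lemma 4.1(1) and (3) give
$$\mathbf E[\mathbf 1_E(A_i-p)]\ge\mathbf E'[\mathbf 1_E(A_i-p)L_{u_i}]-4\delta=\mathbf E'[\mathbf 1_E\,\psi(a_T)]-4\delta\ge-O(k^2\delta).$$

Let $q_i=\Pr[A_i=1\mid A_1,\ldots,A_{i-1}]$. Taking $E=\{q_i<p\}$ shows that $\mathbf E(p-q_i)_+=O(k^2\delta)$.

Now generate the sequence as $A_i=\mathbf 1_{V_i\le q_i}$, from independent uniform $V_i\in[0,1]$. Except with probability $O(k^3\delta)$, we have $A_i\ge\mathbf 1_{V_i\le p}$ for all $i$. So for every real $j$,
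$$\Pr\Big[\sum_iA_i\ge j\Big]\ge\Pr[\mathrm{Bin}(k_0,p)\ge j]-O(k^3\delta).\tag{4}$$

**Counting encodings.** By (3), except with probability $O(k^2\delta)$, the encoding lies in $\{0,1\}^s$ and accepts at most an $\alpha+2/k$ fraction of $U$.

Fix $R$ and any one string with this property. Let $H$ count the elements of the random set $S$ that it accepts. Any $i$ specified sample points are all accepted with probability at most $(\alpha+2/k)^i$. Hence
$$\mathbf E\,e^{2\epsilon H}\le\big(1+(e^{2\epsilon}-1)(\alpha+2/k)\big)^{k_0}=O(e^{\epsilon k_0}),$$
where we used $1+(e^{2\epsilon}-1)\alpha=e^\epsilon$. Markov's inequality, a union bound over strings and (4) give
$$\Pr[\mathrm{Bin}(k_0,p)\ge j]\le O\big(2^se^{-\epsilon(2j-k_0)}\big)+O(k^3\delta).\tag{5}$$

**Completing the bound.** Fix $\eta\in(0,1)$. Put $\xi=(1-\eta)\sqrt{2\ln(1/\delta)}$ and $j=k_0p+\xi\sqrt{k_0p(1-p)}$.

We have $\xi\to\infty$ and $\xi=o(\sqrt k)$, and $p$ is bounded away from $0$ and $1$. The moderate deviation estimate for binomial tails then shows that the left side of (5) is
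$$e^{-(1+o(1))\xi^2/2}=\delta^{(1-\eta)^2+o(1)}.$$
Since $\delta=k^{-\omega(1)}$, this is $\omega(k^3\delta)$. Thus $2^s=\Omega(\delta e^{\epsilon(2j-k_0)})$, and so
$$s\ge kD+(1-\eta-o(1))\frac{\epsilon\log e}{\cosh(\epsilon/2)}\sqrt{2k\ln(1/\delta)}-\log(1/\delta)-O(1).$$
The last two terms are $o(\sqrt{k\log(1/\delta)})$. Letting $\eta\to0$ completes the proof. ∎

**Exponentially small $\delta$.** We finally justify the remark after Theorem 1.3. Suppose that along some sequence of values of $k$ we have $\log(1/\delta)=\Omega(k)$, $n\ge1/\delta$, and space $kD+k\eta_k$ with $\eta_k\to0$. By padding, assume that $\eta_k\ge k^{-1/2}$.

For large $k$, the same algorithm is $(\epsilon,\delta')$-DP with $\delta'=2^{-k\eta_k}\ge\delta$. Theorem 1.3 then requires redundancy $\Omega(k\sqrt{\eta_k})$. This exceeds $k\eta_k$, a contradiction.
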